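# Convex Vector Precoding for Large Gaussian MIMO Broadcast Channels: The Price of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral efficiency of vector precoding is optimized over convex schemes, for the large MIMO broadcast channel with i.i.d. complex Gaussian gains and non-cooperating receivers that do not know the channel matrix. The precoder minimizes the transmit energy plus a smooth convex penalty per user, selected by that user's symbol. The finite input alphabet, its distribution and the penalties are arbitrary. This includes every relaxation to closed convex sets, overlapping or not, with a regularized channel inverse.

Let $P$ be the received signal-to-noise ratio. Linear regularized zero-forcing with near-Gaussian inputs is shown to be optimum in this class if and only if the load does not exceed an explicit threshold, which is infinite for $P\le1$. With the load optimized as well, the supremum of the spectral efficiency, in nats per antenna, is

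$$\sup_{0\le s<1}\ \frac1{1-s}\log\frac{1+P}{1+Ps^2}\;-\;\frac P{1+P}.$$

It is approached with a binary alphabet as the load grows. Its gap to dirty paper coding is always less than one nat, and tends to one nat as $P\to\infty$. Without convexity, symbol-by-symbol precoding closes the gap in the limit of large load. The converse rests on a sharp entropy inequality for proximal maps of Gaussian vectors. No replica assumption is used.

## 1 Introduction

Dirty paper coding (DPC) achieves the capacity region of the Gaussian multiple-input multiple-output (MIMO) broadcast channel [3], but it processes long blocks of symbols jointly. Vector precoding treats one channel use at a time. Each data symbol may be represented by any point of a relaxed alphabet, and the transmitter picks the representation that is cheapest to send through the inverted channel. Lattice relaxations [4] lead to a closest vector problem. Müller, Guo and Moustakas [2] proposed convex relaxations, for which the search is efficient.

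Zaidel, Müller, Moustakas and de Miguel [1] compared the two families in terms of spectral efficiency. By the replica method they reduced each user's channel to a scalar Markov chain, and they evaluated its mutual information at the best load. A convex relaxation of QPSK turned out to be competitive with the lattice scheme. They recommended looking for further convex schemes, and pointed out that optimization is difficult because the scalar channel changes with the input distribution and the alphabets.

Other convex alphabets are studied in [5], and their combination with user selection in [6]. The same idea underlies constructive-interference precoding [7, 8], for which new constellations continue to be designed [9]. Large-system analyses by message passing are also available for particular convex precoders, e.g., [10]. These works treat specified schemes, mostly through energy or error probability. We know of no result that determines how much information the whole convex class can carry.

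This paper asks whether convexity itself costs spectral efficiency, and how much. Three answers are obtained for i.i.d. Gaussian channels, in the model of Section 2. First, convex precoding improves on linear regularized zero-forcing (RZF) exactly when the load exceeds a threshold, and never when the received signal-to-noise ratio (SNR) is at most 0 dB. Second, the supremum over all convex precoders and loads has an explicit form at every SNR. Third, the remaining gap to DPC disappears at large load once convexity is dropped.

The large-system description of a convex program by a proximal map is familiar from high-dimensional regression [11], where the estimation error has been optimized over convex losses [12]. Optimizing mutual information requires a lower bound on the entropy of a proximal image of a Gaussian variable observed in noise. Aishwarya and Li [13] showed that a contraction cannot increase such an entropy. We need the opposite direction, with the exact constant. The proof uses the martingale bound of Eldan, Mikulincer and Zhai [14], which builds on [15]. The new ingredient is a joint embedding of signal and noise that makes this bound tight for two different linear maps at once. The achievability arguments use the rare-symbol principle of capacity per unit cost [16], and the non-convex scheme adapts opportunistic signaling [17, 18].

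Section 2 sets up the model, and Section 3 reduces it to a scalar channel. Section 4 states the entropy inequality, from which Section 5 derives the optimum convex performance. Section 6 compares it with linear and non-convex precoding, and Section 7 concludes. The longer proofs are in the appendices.

## 2 System Model

A transmitter with $N$ antennas serves $K$ single-antenna users through

$$\mathbf r=\mathbf H\mathbf t+\mathbf n .$$

The $K\times N$ matrix $\mathbf H$ has rows $\mathbf h_k$ and i.i.d. $\mathcal{CN}(0,1/N)$ entries, and $\mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. The transmit energy is $\|\mathbf t\|^2=NP$, with $P>0$. The large-system limit is $K,N\to\infty$ with $K/N\to\alpha\in(0,\infty)$, and it is always taken first. In the notation of [1], $P=\alpha\,\mathsf{snr}$. Logarithms are natural, and $\mathbb C$ is identified with $\mathbb R^2$ when gradients are taken.

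The symbols $u_1,\dots,u_K$ are independent of $\mathbf H$ and $\mathbf n$. They are i.i.d. copies of a variable $U$ that has a positive probability at each point of a finite alphabet $\mathscr U$.

A **convex precoder** consists of such a distribution and of convex functions $\ell_u:\mathbb C\to\mathbb R$, $u\in\mathscr U$, with Lipschitz gradients. None of these depends on $N$. The precoder computes

$$\hat{\mathbf t}=\arg\min_{\mathbf v\in\mathbb C^N}\ \tfrac12\|\mathbf v\|^2+\sum_{k=1}^K\ell_{u_k}(\mathbf h_k\mathbf v)\tag{1}$$

and sends $\mathbf t=\sqrt{NP}\,\hat{\mathbf t}/\|\hat{\mathbf t}\|$, or zero if $\hat{\mathbf t}=\mathbf 0$. We assume $\nabla\ell_u(0)\ne0$ for some $u$, since otherwise nothing is ever sent.

Alphabet relaxation is the case $\ell_u(x)=\operatorname{dist}(x,\mathscr B_u)^2/(2\epsilon)$, with $\epsilon>0$ and nonempty closed convex sets $\mathscr B_u$. Then

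$$\hat{\mathbf t}=\mathbf H^\dagger(\mathbf H\mathbf H^\dagger+\epsilon\mathbf I)^{-1}\mathbf x,\qquad
\mathbf x=\arg\min_{\tilde{\mathbf x}\in\prod_k\mathscr B_{u_k}}\tilde{\mathbf x}^\dagger(\mathbf H\mathbf H^\dagger+\epsilon\mathbf I)^{-1}\tilde{\mathbf x}.\tag{2}$$

Singletons give linear RZF, and $\epsilon\downarrow0$ gives the zero-forcing (ZF) front-end of [1]. Unlike [1], we allow the sets to overlap, leaving any ambiguity to the channel code.

Each receiver uses only its own output and does not know $\mathbf H$. The spectral efficiency is

$$C=\lim\frac1N\sum_{k=1}^K\mathrm I(u_k;r_k).\tag{3}$$

We write $C^{\rm cvx}(\alpha,P)$ for its supremum over all convex precoders.

## 3 Limiting Characterization of Convex Precoders

A *proximal map* on $\mathbb R^d$ is a map

$$F(z)=\arg\min_x\ \tfrac12|x-z|^2+\varphi(x),$$

where $\varphi$ is closed, proper and convex. Projections onto closed convex sets are examples. Both $F$ and $\mathrm{id}-F$ are 1-Lipschitz gradients of convex functions [19]. Hence the Jacobian $\nabla F$ exists almost everywhere, and it is symmetric with eigenvalues in $[0,1]$.

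Let $U$, $Z\sim\mathcal{CN}(0,P)$ and $W\sim\mathcal{CN}(0,1)$ be independent. Given proximal maps $F_u$ on $\mathbb C$, put

$$X=F_U(Z),\qquad Y=X+W,\qquad \bar s=\tfrac12E\operatorname{tr}\nabla F_U(Z),\qquad\delta=1-\bar s .$$

The law of $U$ and the maps $F_u$ are called a **design** for $(\alpha,P)$ if

$$\alpha\,E|X-Z|^2=P\qquad\text{and}\qquad\alpha\delta<1.\tag{4}$$

One may think of $Z$ as what a user would receive if the precoder ignored it. The first condition accounts for the energy spent on moving $Z$ to $X$. The second says that the users together constrain fewer than $N$ dimensions.

**Proposition 3.1.** *For every convex precoder there is a design such that $(u_1,\mathbf h_1\mathbf t)$ converges in distribution to $(U,X)$, and the limit (3) exists and equals $\alpha\,\mathrm I(U;Y)$. Conversely, every design of the form $F_u(z)=s_uz+m_u$, with $0<s_u\le1$, is obtained from the convex precoder*

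$$\ell_u(x)=\frac{(1-s_u)|x|^2-2\Re(m_u^*x)}{2s_u(1-\alpha\delta)}.\tag{5}$$

*Proof.* See Appendix A. ∎

Gaussian integration by parts gives $E[(X-Z)Z^*]=-P\delta$. The imaginary part vanishes because the Jacobians are symmetric. Every design therefore satisfies

$$E|Y|^2=1+P\,(2\bar s-1+1/\alpha).\tag{6}$$

## 4 An Entropy Inequality for Proximal Maps

By (6), the mean slope $\bar s$ determines the output power, and so bounds $\mathrm h(Y)$ from above. We now show that it also bounds $\mathrm h(Y|U)$ from below. Define

$$\psi(s)=\log(1+Ps^2),\qquad\Theta(s)=\psi(1)-\psi(s)-\psi'(s)(1-s).$$

Then $\Theta(0)>0=\Theta(1)$ and $\Theta'(s)=-(1-s)\psi''(s)$, where $\psi''$ has the sign of $1-Ps^2$. If $P\le1$, then $\Theta>0$ on $[0,1)$, and we set $s_*=1$. If $P>1$, then $\Theta$ has exactly one zero $s_*$ in $(0,1)$. This zero satisfies $Ps_*^2<1$, and $\Theta$ changes there from positive to negative.

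The quotient $(\psi(1)-\psi(s))/(1-s)$ has derivative $\Theta(s)/(1-s)^2$. In both cases, therefore,

$$\Lambda\triangleq\sup_{0\le s<1}\frac{\psi(1)-\psi(s)}{1-s}=\psi'(s_*)\ \ge\ \psi'(1)=\frac{2P}{1+P}.\tag{7}$$

**Proposition 4.1.** *Let $F$ be a proximal map on $\mathbb R^d$. Let $Z\sim\mathcal N(0,P\mathbf I_d)$ and $W\sim\mathcal N(0,\mathbf I_d)$ be independent, and put $\bar s=\frac1dE\operatorname{tr}\nabla F(Z)$. For every $s\in(0,s_*]$,*

$$\frac2d\big[\mathrm h(F(Z)+W)-\mathrm h(W)\big]\ \ge\ \psi(s)+\psi'(s)(\bar s-s).\tag{8}$$

*Equality holds for $F(z)=sz+m$. When $s=s_*$, it also holds for the identity.*

*Proof.* See Appendix B. ∎

The supremum of the right side over $s$ is the convex envelope of $\psi$ on $[0,1]$, evaluated at $\bar s$. In particular, affine maps minimize the output entropy among all proximal maps with a given mean slope $\bar s\le s_*$.

Apply (8) with $d=2$ to each $F_u$, after scaling all variables by $\sqrt2$, and average over $u$. Together with (6) and the Gaussian upper bound on $\mathrm h(Y)$, this gives, for every design and every $s\in(0,s_*]$,

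$$\mathrm I(U;Y)\le\log\big(1+P(2\bar s-1+1/\alpha)\big)-\psi(s)-\psi'(s)(\bar s-s).\tag{9}$$

## 5 Optimum Convex Precoding

The lower bounds in this section use the lower semicontinuity of relative entropy and mutual information under weak convergence. In particular, Gaussian offsets $m_U$ may be used in an affine design, since they are limits of finitely valued offsets with the same second moment.

### 5.1 Fixed Load

The function

$$A(s)=\frac{Ps}{(1-s)(1+Ps)}$$

increases from $0$ to $\infty$ on $(0,1)$. Let $s_\alpha$ solve $A(s_\alpha)=\alpha$, and define

$$C^{\rm lin}(\alpha,P)=\alpha\log\frac1{s_\alpha},\qquad\alpha_*(P)=A(s_*),$$

with $\alpha_*=\infty$ for $P\le1$. The number $\gamma=1/s_\alpha-1$ solves $\gamma\,(1+P/(1+\gamma))=P/\alpha$. Thus $C^{\rm lin}$ is the familiar spectral efficiency of linear minimum mean-squared error processing with Gaussian inputs [20].

**Proposition 5.1.** *For all $\alpha,P>0$, the value $C^{\rm lin}(\alpha,P)$ is approached by linear RZF with near-Gaussian inputs. Moreover,*

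$$C^{\rm cvx}(\alpha,P)=C^{\rm lin}(\alpha,P)\quad\text{if }\alpha\le\alpha_*(P),$$

$$C^{\rm cvx}(\alpha,P)>C^{\rm lin}(\alpha,P)\quad\text{if }\alpha>\alpha_*(P).$$

*Proof.* Write $s=s_\alpha$ and $\sigma^2=1+P(2s-1+1/\alpha)$. The equation $A(s)=\alpha$ is equivalent to

$$\sigma^2=(1+Ps^2)/s,\qquad\text{that is,}\qquad 2P/\sigma^2=\psi'(s).\tag{10}$$

Take $F_U(z)=sz+m_U$ with $m_U\sim\mathcal{CN}(0,\,P/\alpha-(1-s)^2P)$. Since $\alpha(1-s)=Ps/(1+Ps)<1$, this variance is positive and (4) holds. By (5), the precoder is RZF. Its mutual information is $\log\sigma^2-\psi(s)=\log(1/s)$.

Suppose $\alpha\le\alpha_*$. Then $s\le s_*$, so (9) applies to every design. By (10), the first term of (9) satisfies

$$\log\big(\sigma^2+2P(\bar s-s)\big)\le\log\sigma^2+\psi'(s)(\bar s-s).$$

Hence $\mathrm I(U;Y)\le\log(1/s)$.

Suppose $\alpha>\alpha_*$, so that $\Theta(s)<0$. Add a symbol of probability $\theta$ whose map is the identity. Preserve (4) by raising the variance of the other offsets to $P/(\alpha(1-\theta))-(1-s)^2P$. The chain rule gives

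$$\mathrm I(U;Y)\ge\theta\,\mathrm D\big(\mathcal{CN}(0,1+P)\,\|\,P_Y\big)+(1-\theta)\log\frac{\sigma^2+\frac{P\theta}{\alpha(1-\theta)}}{1+Ps^2}.$$

As $\theta\downarrow0$, the law $P_Y$ tends to $\mathcal{CN}(0,\sigma^2)$. Consequently,

$$\liminf_{\theta\downarrow0}\frac{\mathrm I(U;Y)-\log(1/s)}{\theta}\ge\log\frac{\sigma^2}{1+P}+\frac{1+P}{\sigma^2}-1+\log s+\frac P{\alpha\sigma^2}.$$

Since $1+P+P/\alpha-\sigma^2=2P(1-s)$, equation (10) shows that the right side equals $-\Theta(s)>0$. ∎

### 5.2 Optimum Load

**Proposition 5.2.** *For every $P>0$,*

$$C^{\rm cvx}(P)\triangleq\sup_{\alpha>0}C^{\rm cvx}(\alpha,P)=\lim_{\alpha\to\infty}C^{\rm cvx}(\alpha,P)=\Lambda-\frac P{1+P}.\tag{11}$$

*The supremum is approached by precoders (2) with a binary alphabet, where $\mathscr B_0=\mathbb C$ and $\mathscr B_1$ is a single point. For $P\le1$ it equals $P/(1+P)$.*

*Proof.* For $s=s_*$, the tangent line in (9) equals $\psi(1)-\Lambda\delta$. The logarithm in (9) is at most $\psi(1)+\frac P{1+P}(1/\alpha-2\delta)$. Every design thus satisfies

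$$\alpha\,\mathrm I(U;Y)\le\frac P{1+P}+\Big(\Lambda-\frac{2P}{1+P}\Big)\alpha\delta\le\Lambda-\frac P{1+P},$$

by (7) and (4).

For achievability, fix $s\in(0,1)$ and $0<\beta<1/(1-s)$. Choose $m>0$ with $\beta\big(m^2+(1-s)^2P\big)=P$. For $\alpha>\beta$, let

$$\Pr(U=1)=\beta/\alpha,\qquad F_1(z)=sz+m,\qquad F_0(z)=z .$$

This is a design, and (5) shows that its precoder has the stated form. We have $\alpha\mathrm I(U;Y)\ge\beta\,\mathrm D(P_{Y|U=1}\|P_Y)$, and $P_Y\to\mathcal{CN}(0,1+P)$ as $\alpha\to\infty$. Therefore

$$\begin{aligned}\liminf_{\alpha\to\infty}\alpha\,\mathrm I(U;Y)&\ge\beta\,\mathrm D\big(\mathcal{CN}(m,1+Ps^2)\,\|\,\mathcal{CN}(0,1+P)\big)\\&=\beta\,[\psi(1)-\psi(s)]+\frac{P\,(1-2\beta(1-s))}{1+P}.\end{aligned}$$

Let $\beta\uparrow1/(1-s)$ and take the supremum over $s$. For $P\le1$, (7) gives $\Lambda=2P/(1+P)$. ∎

In each channel use, this scheme applies RZF to the users whose symbol is 1 and ignores the others. At high SNR, a user recognizes a 1 mainly because the interference drops.

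### 5.3 Zero-Forcing Front-End

The upper bounds above hold for every $\epsilon>0$ in (2), and in particular for disjoint sets. At any load they persist when $\epsilon\downarrow0$ after the large-system limit. Below unit load, they also hold for exact channel inversion.

**Proposition 5.3.** *Let $\alpha<1$, and let the nonempty closed convex sets $\mathscr B_u$ not all contain the origin. Then (2) with $\epsilon=0$ satisfies*

$$\limsup\frac1N\sum_k\mathrm I(u_k;r_k)\le C^{\rm cvx}(\alpha,P).$$

*Proof.* See Appendix C. ∎

In [1], convex relaxation of QPSK was found to slightly outperform ZF with Gaussian inputs at low SNR. Propositions 5.1 and 5.3 show that for $\alpha<1$ and $P\le1$, regularizing the linear precoder gains at least as much as any such relaxation.

## 6 Spectral Efficiency Comparison

At fixed $P$, the DPC spectral efficiency given in [1] tends to $\log(1+P)$ as $\alpha\to\infty$. The convex optimum satisfies

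$$\log(1+P)-\frac P{1+P}\ \le\ C^{\rm cvx}(P)\ <\ \log(1+P).\tag{12}$$

The lower bound is the choice $s=0$ in (7). The upper bound is immediate for $P\le1$. For $P>1$, concavity of the logarithm gives $\psi(s)\ge f(s)\triangleq s\log(1+Ps)$ on $[0,1]$. The function $f$ is strictly convex and $f(1)=\psi(1)$. Evaluating (7) at $s_*<1$ gives $\Lambda<f'(1)=\log(1+P)+P/(1+P)$, as required.

For $P>1$ we also have $\Lambda\le\psi(1)/(1-s_*)$ and $s_*<P^{-1/2}$. Hence

$$C^{\rm cvx}(P)=\log P-1+o(1),\qquad P\to\infty .\tag{13}$$

For RZF, the substitution $y=Ps_\alpha$ gives, uniformly in $\alpha$,

$$C^{\rm lin}(\alpha,P)=\log P-\frac{\log P}{1+y}-\log(1+y)+O(1).$$

Its supremum is $\log P-\log\log P+O(1)$. The advantage of convex precoding over RZF thus grows without bound. Table 1 gives rounded values of the formulas.

| $P$ | $\alpha_*(P)$ | RZF | Convex optimum | DPC |
|---|---|---|---|---|
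| 0 dB | $\infty$ | 0.72 | 0.72 | 1.00 |
| 10 dB | 0.74 | 1.94 | 2.42 | 3.46 |
| 20 dB | 0.73 | 3.91 | 5.31 | 6.66 |
| 30 dB | 0.78 | 6.41 | 8.54 | 9.97 |

*Table 1: Threshold load, and spectral efficiencies in bits per antenna with the load optimized.*

The gap in (12) might be attributed to symbol-by-symbol processing, or to the receivers' ignorance of the channel. The next result rules out both explanations.

**Proposition 6.1.** *Let $P,\eta>0$. For all sufficiently large $\alpha$, there are a finite input alphabet with i.i.d. symbols and a randomized precoder, not restricted to the form (1), with the following properties. It acts on one channel use at a time, it satisfies $\|\mathbf t\|^2=NP$, and its spectral efficiency (3) exceeds $\log(1+P)-\eta$.*

*Proof.* See Appendix D. ∎

## 7 Concluding Remarks

For large i.i.d. Gaussian channels with freely chosen load, restricting a symbol-by-symbol precoder to the convex class (1) costs exactly $\log(1+P)+P/(1+P)-\Lambda$ nats per antenna. This price is positive at every SNR and tends to one nat. The search for convex schemes that improve on RZF can be confined to $P>1$ and $\alpha>\alpha_*(P)$. There, adding a single unconstrained symbol already gives a strict gain.

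Three questions are not settled here. The first is the exact optimum at a finite load above $\alpha_*$. The second is whether (11) can be approached with disjoint sets, as required in [1]. The third is whether the limits $\epsilon\downarrow0$ and $N\to\infty$ can be exchanged for $\alpha\ge1$.

## Appendix A: Proof of Proposition 3.1

### A.1 A Conditioning Lemma

We use the Gaussian conditioning technique of [21, 22]. Write $\mathbf a\simeq\mathbf b$ if $\|\mathbf a-\mathbf b\|/\sqrt N\to0$ in probability.

**Lemma A.1.** *Let $\gamma_1,\dots,\gamma_{J+1}$ be i.i.d. $\mathcal{CN}(0,1)$ and independent of $U$. For $1\le j\le J$, let $\phi_j=\phi_j(U,\gamma_1,\dots,\gamma_j)$ satisfy $\alpha E[\phi_i\phi_j^*]=1\{i=j\}$. From $\mathbf H$, the symbols and auxiliary randomness, one can construct orthogonal vectors $\mathbf e_1,\dots,\mathbf e_{J+1}\in\mathbb C^N$ of norm $\sqrt N$, and i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I_K)$ vectors $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_{J+1}$ independent of the symbols, such that*

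$$\mathbf H\mathbf e_j\simeq\boldsymbol\gamma_j+\boldsymbol\phi_{j-1}\quad(j\le J+1),\qquad
\mathbf H^\dagger\boldsymbol\phi_j\simeq\mathbf e_{j+1}+\alpha\sum_{i\le j}E[\phi_j\gamma_i^*]\,\mathbf e_i\quad(j\le J).\tag{14}$$

*Here $\boldsymbol\phi_j$ is $\phi_j$ applied coordinatewise, and $\boldsymbol\phi_0=\mathbf 0$.*

*Proof.* Fix $\mathbf e_1$, and reveal $\mathbf H\mathbf e_1,\mathbf H^\dagger\boldsymbol\phi_1,\mathbf H\mathbf e_2,\dots$ in turn. Each query is determined by the past. Conditionally on the past, the block of $\mathbf H$ orthogonal to all earlier queries therefore retains its original Gaussian law. Let $\Pi_j$ and $\Pi_j'$ project onto the spans of $\mathbf e_1,\dots,\mathbf e_j$ and of $\boldsymbol\phi_1,\dots,\boldsymbol\phi_j$, respectively. We argue by induction.

The vector $(\mathbf I-\Pi'_{j-1})\mathbf H\mathbf e_j$ is conditionally standard Gaussian on the range of $\mathbf I-\Pi'_{j-1}$. Complete it by an independent standard Gaussian vector on the range of $\Pi'_{j-1}$, which has bounded dimension. This defines $\boldsymbol\gamma_j$, independent of the past. For $i,l<j$, the law of large numbers gives $\boldsymbol\phi_i^\dagger\boldsymbol\phi_l/N\to1\{i=l\}$, and the induction hypothesis gives $\boldsymbol\phi_i^\dagger\mathbf H\mathbf e_j/N\to1\{i=j-1\}$. Thus $\Pi'_{j-1}\mathbf H\mathbf e_j\simeq\boldsymbol\phi_{j-1}$, which proves the first relation.

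Next, $(\mathbf I-\Pi_j)\mathbf H^\dagger\boldsymbol\phi_j$ is conditionally $\|\boldsymbol\phi_j\|/\sqrt N$ times a standard Gaussian vector in $N-j$ dimensions. Its norm divided by $\sqrt N$ tends to one. Normalize it to define $\mathbf e_{j+1}$, choosing any admissible vector if it vanishes. For $i\le j$, the first relation gives $(\mathbf H\mathbf e_i)^\dagger\boldsymbol\phi_j/N\to\alpha E[\phi_j\gamma_i^*]$. This proves the second relation. ∎

### A.2 The Fixed Point

For $q,\chi>0$, let $Z\sim\mathcal{CN}(0,q)$ and let $F_u$ be the proximal map of $\chi\ell_u$. Put

$$G_u=F_u-\mathrm{id}=-\chi\nabla\ell_u\circ F_u,\qquad\delta=-\tfrac12E\operatorname{tr}\nabla G_U(Z).$$

Since $-G_u$ is a 1-Lipschitz gradient of a convex function,

$$|G_u(z)-G_u(z')|^2\le-\Re\big[(G_u(z)-G_u(z'))(z-z')^*\big].\tag{15}$$

If $(Z,V)$ is circularly symmetric Gaussian and independent of $U$, integration by parts gives

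$$E[G_U(Z)V^*]=-\delta\,E[ZV^*].\tag{16}$$

We claim that there are $q,\chi>0$ with

$$\chi+\alpha\delta=1,\qquad\alpha E|G_U(Z)|^2=q.\tag{17}$$

Let $L>0$ be a Lipschitz constant for all $\nabla\ell_u$, and restrict $\chi$ to $[\chi_0,1]$, where $\chi_0=1/(1+\alpha L)$. Consider the continuous functions

$$f_1=\chi+\alpha\delta-1,\qquad f_2=q(\chi+\alpha\delta)-\alpha E|G_U(Z)|^2 .$$

Because $0\le\delta\le\chi L$, we have $f_1\le0$ at $\chi=\chi_0$ and $f_1\ge0$ at $\chi=1$. As $q\to0$, the function $f_2$ tends uniformly to $-\alpha E|G_U(0)|^2$, which is negative since some $\nabla\ell_u(0)\ne0$. By (15) and (16), $E|G_U(Z)-G_U(0)|^2\le q\delta$. Thus $f_2\ge q\chi_0-O(\sqrt q)>0$ for large $q$. The Poincaré–Miranda theorem gives a common zero of $f_1$ and $f_2$, which solves (17).

### A.3 Convergence

Fix any solution of (17). Set $Z_1=\sqrt q\,\gamma_1$ and $\mathbf t_1=\sqrt q\,\mathbf e_1$. Given $Z_j$, choose $\phi_j$ by Gram–Schmidt orthogonalization so that

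$$G_U(Z_j)=\sum_{i\le j}c_{ji}\phi_i .$$

If no new direction is needed, take $\phi_j=\gamma_j/\sqrt\alpha$. Define

$$Z_{j+1}=\sum_{i\le j}c_{ji}\gamma_{i+1},\qquad\mathbf t_{j+1}=\sum_{i\le j}c_{ji}\mathbf e_{i+1}.$$

By (17), every $Z_j$ is $\mathcal{CN}(0,q)$, and $\|\mathbf t_j\|^2=Nq$. Put $\Delta_j^2=E|Z_{j+1}-Z_j|^2=\|\mathbf t_{j+1}-\mathbf t_j\|^2/N$. For $j\ge2$, (15) and (16) give

$$\Delta_j^2=\alpha E|G_U(Z_j)-G_U(Z_{j-1})|^2\le\alpha\delta\,\Delta_{j-1}^2 .$$

Hence $\Delta_j$ decreases to zero.

Let $\mathbf z_j$, $\mathbf g_j$ and $\mathbf x_j$ be the coordinatewise versions of $Z_j$, $G_U(Z_j)$ and $F_U(Z_j)$. By (14), (16) and (17), for fixed $j\ge2$,

$$\mathbf H\mathbf t_j\simeq\mathbf z_j+\mathbf g_{j-1}=\mathbf x_j+(\mathbf g_{j-1}-\mathbf g_j),$$

$$\mathbf H^\dagger\mathbf g_j\simeq\mathbf t_{j+1}-\alpha\delta\,\mathbf t_j=\chi\mathbf t_j+(\mathbf t_{j+1}-\mathbf t_j).$$

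The gradient of the objective (1) at $\mathbf t_j$ is $\mathbf t_j+\mathbf H^\dagger\nabla\ell(\mathbf H\mathbf t_j)$, with $\nabla\ell$ acting coordinatewise. Also, $\nabla\ell(\mathbf x_j)=-\mathbf g_j/\chi$, and $\|\mathbf H\|\le2+\sqrt\alpha$ with probability tending to one. So, with probability tending to one, this gradient has norm at most $(c\Delta_{j-1}+o(1))\sqrt N$, where $c$ does not depend on $j$.

The objective is 1-strongly convex. Hence $\|\hat{\mathbf t}-\mathbf t_j\|$ and $\|\mathbf H\hat{\mathbf t}-\mathbf x_j\|$ obey bounds of the same form. Letting $N\to\infty$ and then $j\to\infty$ shows that $\|\hat{\mathbf t}\|^2/N\to q$ in probability. It also shows that the empirical law of $(u_k,\mathbf h_k\hat{\mathbf t})$ converges weakly, in probability, to the law of $(U,F_U(Z))$.

The power normalization replaces $F_u$ by the proximal map $z\mapsto\sqrt{P/q}\,F_u(\sqrt{q/P}\,z)$, and turns (17) into (4). By exchangeability, $(u_1,\mathbf h_1\mathbf t)\to(U,X)$ in distribution. After Gaussian noise is added, the convergence is in total variation. For a fixed finite input alphabet, mutual information is uniformly continuous in total variation. This proves the first assertion.

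For the second, take an affine design and put $q=P$ and $\chi=1-\alpha\delta$. With $\ell_u$ as in (5), the proximal map of $\chi\ell_u$ is $s_uz+m_u$, so (17) holds. Some $m_u$ is nonzero by (4), because $\alpha E(1-s_U)^2\le\alpha\delta<1$. The argument above therefore applies. ∎

## Appendix B: Proof of Proposition 4.1

The equality cases are direct calculations. By continuity, it suffices to prove (8) for $s<1$.

### B.1 A Family of Quadratics

The function $a\mapsto\psi(a)-\psi(s)-\psi'(s)(a-s)$ equals $\Theta(s)\ge0$ at $a=1$, and it tends to $-\infty$ as $a\to\infty$. Let $b\ge1$ be one of its zeros, and put

$$T=1+Ps^2,\qquad\rho=\frac{1+Pb^2}T>1,\qquad w=w(a)=\frac{a-s}{b-s}.$$

Then $\log\rho=\psi'(s)(b-s)$. Comparing the values at $a=s$ and $a=b$, and the derivatives at $a=s$, gives

$$\frac{1+Pa^2}T=1+w\log\rho+w^2(\rho-1-\log\rho).\tag{18}$$

For $\tau\in[0,1]$, define

$$\omega=\frac{\rho-1}{1+\tau(\rho-1)},\qquad\kappa=(1-\tau)\omega^2,\qquad\mu=(1-\tau)\,\omega\Big(1-\frac{\tau\omega}2\Big),$$

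$$Q_\tau(a)=1+2\mu w+\kappa w^2 .$$

Since $\omega'=-\omega^2$, we have $\kappa=-(1-\tau)\omega'$ and $2\mu=\omega+[\tau(1-\tau)\omega]'$. Also $\int_0^1\omega\,d\tau=\log\rho$. Integrating and using (18),

$$\int_0^12\mu\,d\tau=\log\rho,\qquad\int_0^1\kappa\,d\tau=\rho-1-\log\rho,\qquad\int_0^1Q_\tau(a)\,d\tau=\frac{1+Pa^2}T.\tag{19}$$

Because $0\le\tau\omega\le1-1/\rho$, we have $\mu^2<\kappa$ for $0<\tau<1$. For these $\tau$ there is thus a positive definite $2\times2$ matrix $\Sigma_\tau$ with

$$Q_\tau(a)=(a\ \ 1)\,\Sigma_\tau\,(a\ \ 1)^{\mathsf T},\qquad T\int_0^1\Sigma_\tau\,d\tau=\operatorname{diag}(P,1).\tag{20}$$

Put $\nu=\tau\omega(1-w)$. Then $2\mu+\tau\kappa w=(1-\tau)\omega(2-\nu)$, and expansion gives

$$\begin{aligned}4Q_\tau(a)-(2+2\mu w+\tau\kappa w^2)^2&=w^2\big[4(1-\tau)\kappa-(2\mu+\tau\kappa w)^2\big]\\&=w^2(1-\tau)^2\omega^2\,\nu(4-\nu).\end{aligned}$$

For $a\in[0,1]$ we have $0\le1-w\le b/(b-s)$. Moreover $1-1/\rho\le(b^2-s^2)/b^2$. Hence $0\le\nu\le2$, and

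$$2\sqrt{Q_\tau(a)}\ge2+2\mu w+\tau\kappa w^2 .$$

It follows that, for $a\in[0,1]$ and $\tau<1$,

$$Q_\tau-1-\frac{(\sqrt{Q_\tau}-1)^2}{1-\tau}=\frac{2\sqrt{Q_\tau}-2-\tau(Q_\tau-1)}{1-\tau}\ \ge\ 2\mu\,w(a).\tag{21}$$

### B.2 The Martingale Embedding

Let $B$ be a standard Brownian motion in $\mathbb R^{2d}$, with filtration $\mathcal F_\tau$. By (20), the pair

$$\binom ZW=\sqrt T\int_0^1(\Sigma_\tau^{1/2}\otimes\mathbf I_d)\,dB_\tau$$

has the law required in the proposition. Thus $Z$ and $W$ are independent, although their increments are correlated.

Let $V=(F(Z)-EF(Z)+W)/\sqrt T$ and $A_\tau=E[\nabla F(Z)\,|\,\mathcal F_\tau]$. The matrix $A_\tau$ is symmetric with eigenvalues in $[0,1]$, and $E\operatorname{tr}A_\tau=d\bar s$. As $F$ is Lipschitz, the Clark–Ocone formula gives

$$V=\int_0^1M_\tau\,dB_\tau,\qquad M_\tau=(A_\tau\ \ \mathbf I_d)(\Sigma_\tau^{1/2}\otimes\mathbf I_d).$$

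By (20), $M_\tau M_\tau^{\mathsf T}=Q_\tau(A_\tau)$. Put $\Gamma_\tau=Q_\tau(A_\tau)^{1/2}$. By Lévy's characterization, $d\tilde B=\Gamma^{-1}M\,dB$ defines a standard Brownian motion in $\mathbb R^d$, and $V=\int_0^1\Gamma_\tau\,d\tilde B_\tau$.

We use the following consequence of Girsanov's theorem (see [15] and [14, Lemma 3]). If $\tilde B$ is a standard Brownian motion in some filtration and $v$ is adapted and square integrable, then

$$\mathrm D\Big(\tilde B_1+\int_0^1v_\tau\,d\tau\ \Big\|\ \mathcal N(0,\mathbf I_d)\Big)\le\frac12E\int_0^1|v_\tau|^2\,d\tau .$$

Following [14], take

$$v_\tau=\int_0^\tau\frac{\Gamma_\sigma-\mathbf I}{1-\sigma}\,d\tilde B_\sigma .$$

The integrand is bounded, since $Q_\sigma-1=O(1-\sigma)$ on $[0,1]$. The stochastic Fubini theorem gives $V=\tilde B_1+\int_0^1v_\tau\,d\tau$. By Itô's isometry,

$$2\,\mathrm D\big(V\,\|\,\mathcal N(0,\mathbf I_d)\big)\le\int_0^1\frac{E\operatorname{tr}(\Gamma_\tau-\mathbf I)^2}{1-\tau}\,d\tau,\qquad E|V|^2=\int_0^1E\operatorname{tr}\Gamma_\tau^2\,d\tau .$$

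Now $2[\mathrm h(V)-\mathrm h(W)]=E|V|^2-d-2\,\mathrm D(V\|\mathcal N(0,\mathbf I_d))$. Applying (21) to each eigenvalue of $A_\tau$, and then using (19), we obtain

$$\begin{aligned}2[\mathrm h(V)-\mathrm h(W)]&\ge\int_0^1E\operatorname{tr}\Big[\Gamma_\tau^2-\mathbf I-\frac{(\Gamma_\tau-\mathbf I)^2}{1-\tau}\Big]d\tau\\&\ge d\,\frac{\bar s-s}{b-s}\int_0^12\mu\,d\tau=d\,\psi'(s)(\bar s-s).\end{aligned}$$

Finally, $\mathrm h(F(Z)+W)=\mathrm h(V)+\frac d2\psi(s)$, which gives (8). ∎

## Appendix C: Proof of Proposition 5.3

Since $\alpha<1$, there is $c>0$ such that $\mathbf H\mathbf H^\dagger\succeq c\mathbf I$ and $\|\mathbf H\|\le3$ with probability tending to one. Let $\hat{\mathbf t}_\epsilon$ be the vector in (2), and let $\mathcal E_\epsilon$ be the minimum of the quadratic form there. Then $\mathcal E_0=\|\hat{\mathbf t}_0\|^2$, which is positive with probability tending to one, and $\mathcal E_\epsilon\ge\mathcal E_0\,c/(c+\epsilon)$.

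The function

$$\mathbf v\mapsto\|\mathbf v\|^2+\epsilon^{-1}\sum_k\operatorname{dist}(\mathbf h_k\mathbf v,\mathscr B_{u_k})^2$$

has minimum $\mathcal E_\epsilon$ at $\hat{\mathbf t}_\epsilon$, and value $\mathcal E_0$ at $\hat{\mathbf t}_0$. By strong convexity,

$$\|\hat{\mathbf t}_0-\hat{\mathbf t}_\epsilon\|^2\le\mathcal E_0-\mathcal E_\epsilon\le(\epsilon/c)\,\|\hat{\mathbf t}_0\|^2 .$$

The normalized transmit vectors, and their images under $\mathbf H$, therefore differ by $O(\sqrt{\epsilon N})$. By exchangeability, the two laws of $(u_1,r_1)$ differ by $O(\sqrt\epsilon)+o(1)$ in total variation. The spectral efficiency for each $\epsilon>0$ is at most $C^{\rm cvx}(\alpha,P)$. Let $N\to\infty$ and then $\epsilon\downarrow0$, using the uniform continuity of mutual information. ∎

## Appendix D: Proof of Proposition 6.1

The transmit vector is built in layers. Each nonzero symbol spends energy only when the interference from earlier layers is already favorable, as in the opportunistic schemes of [17, 18].

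Fix an integer $J$, and put $p=P/(J+1)$ and $S_j=\sqrt p\,(\gamma_1+\dots+\gamma_j)$. Let $g_1,\dots,g_J$ be bounded functions, chosen below, and set $\beta_j=p/E|g_j(S_j)|^2$. For $\alpha>\sum_j\beta_j$, use the alphabet $\{0,1,\dots,J\}$ with $\Pr(U=j)=\beta_j/\alpha$ for $j\ge1$. The functions

$$\phi_j=p^{-1/2}\,1\{U=j\}\,g_j(S_j)$$

satisfy the hypothesis of Lemma A.1. Transmit $\mathbf t=\sqrt p\,(\mathbf e_1+\dots+\mathbf e_{J+1})$, which has energy $NP$.

The construction treats the users symmetrically. By (14) and the argument in Appendix A.3, its spectral efficiency is $\alpha\mathrm I(U;Y)$, where

$$Y=S_{J+1}+\sum_{j=1}^J1\{U=j\}\,g_j(S_j)+W .$$

As $\alpha\to\infty$, the law $P_Y$ tends to $\mathcal{CN}(0,1+P)$. Hence

$$\liminf_{\alpha\to\infty}\alpha\,\mathrm I(U;Y)\ge\sum_{j=1}^J\beta_j\,\mathrm D\big(P_{Y|U=j}\,\|\,\mathcal{CN}(0,1+P)\big).\tag{22}$$

Given $U=j$, the output is $S_j+g_j(S_j)$ plus independent complex Gaussian noise of variance $\sigma_j^2=1+P-jp$. For large $M$, choose

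$$g_j(z)=M\,1\{\Re z\ge\theta_j\},\qquad\theta_j=Mjp/\sigma_j^2 .$$

Then $\pi_j\triangleq\Pr(\Re S_j\ge\theta_j)=\exp(-M^2jp/\sigma_j^4+o(M^2))$, and $\beta_j=p/(\pi_jM^2)$.

Consider the event $\{\Re Y\ge M+\theta_j-\sqrt M\}$. Its probability $a$ under $P_{Y|U=j}$ is at least $\pi_j(1-o(1))$. Since $M+\theta_j=M(1+P)/\sigma_j^2$, its probability under $\mathcal{CN}(0,1+P)$ is

$$a_0=\exp\big(-M^2(1+P)/\sigma_j^4+o(M^2)\big).$$

By data processing, the divergence in (22) is at least $a\log(a/a_0)-a$, which increases in $a$ for $a\ge a_0$. It is therefore at least $\pi_jM^2(1/\sigma_j^2-o(1))$. As $M\to\infty$, the right side of (22) is thus at least

$$\sum_{j=1}^J\frac p{1+P-jp}-o(1).$$

This Riemann sum tends to $\log(1+P)$ as $J\to\infty$. Choosing $J$, then $M$, and then $\alpha$ large enough completes the proof. ∎

## References

[1] B. M. Zaidel, R. R. Müller, A. L. Moustakas, and R. de Miguel, "Vector precoding for Gaussian MIMO broadcast channels: Impact of replica symmetry breaking," arXiv:1001.3790, 2010.

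[2] R. R. Müller, D. Guo, and A. L. Moustakas, "Vector precoding for wireless MIMO systems and its replica analysis," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[3] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] B. M. Hochwald, C. B. Peel, and A. L. Swindlehurst, "A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part II," *IEEE Trans. Commun.*, vol. 53, 2005.

[5] R. de Miguel and R. R. Müller, "On convex vector precoding for multiuser MIMO broadcast channels," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[6] K. Takeuchi, R. R. Müller, and T. Kawabata, "Large-system analysis of joint user selection and vector precoding with zero-forcing transmit beamforming for MIMO broadcast channels," arXiv:1203.4882.

[7] A. Li et al., "Interference exploitation via symbol-level precoding: Overview, state-of-the-art and future directions," arXiv:1907.05530.

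[8] Y. Liu, M. Shao, W.-K. Ma, and Q. Li, "Symbol-level precoding through the lens of zero forcing and vector perturbation," arXiv:2103.16283.

[9] Y. Zheng, C. Xu, J. Wang, Y. Ma, and R. Tafazolli, "Region-based constellation designs for constructive interference precoding in MU-MIMO," arXiv:2604.03699.

[10] Z. Wu, J. Ma, Y.-F. Liu, and B. Clerckx, "An AMP-based asymptotic analysis for nonlinear one-bit precoding," arXiv:2601.13214.

[11] D. Donoho and A. Montanari, "High dimensional robust M-estimation: Asymptotic variance via approximate message passing," *Probab. Theory Relat. Fields*, vol. 166, 2016.

[12] D. Bean, P. J. Bickel, N. El Karoui, and B. Yu, "Optimal M-estimation in high-dimensional regression," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[13] G. Aishwarya and D. Li, "The Kneser–Poulsen phenomena for entropy," arXiv:2409.03664.

[14] R. Eldan, D. Mikulincer, and A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," arXiv:1806.09087.

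[15] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[16] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[17] T. Liu and P. Viswanath, "Opportunistic orthogonal writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[18] S. Borade and L. Zheng, "Writing on fading paper and causal transmitter CSI," arXiv:cs/0511081.

[19] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, 1965.

[20] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[21] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[22] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
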